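# The Optimal Empirical Risk of Jointly Private Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the best empirical risk that a user-level jointly differentially private algorithm can guarantee for nuclear-norm constrained matrix completion. Suppose each of $m\ge n$ users reveals at most $s$ of her $n$ ratings, with $\ell_2$-norm at most $L$. Both the hidden matrix and the output have nuclear norm at most $k$. For $s\gtrsim\log n$ and $k\le L\sqrt{mn}/8$, the optimal total squared error is

$$\tilde\Theta\left(\min\left\{mL^2,\ k^2,\ \frac{kL\,s^{1/4}}{\sqrt\epsilon},\ \frac{nL^2\sqrt s}{\epsilon}\right\}\right).$$

The Private Frank-Wolfe algorithm of Jain, Thakkar and Thakurta gives $\tilde O(k^{6/5}L^{4/5}n^{1/5}\epsilon^{-2/5})$. Our lower bound uses noiseless ratings, and places its fingerprint in the set of items that each user rates. The matching algorithm is inefficient in general. Under the original assumptions, where $s=n$, we attain the optimal rate in polynomial time.

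## 1 Introduction

A recommendation system sees a few entries of a users-by-items matrix $Y^*\in\mathbb R^{m\times n}$ and has to fill in the rest. A standard method is to fit the observed entries by a matrix of small nuclear norm. The norm constraint forces different users' rows to share structure. It also lets one user's ratings affect what the other users are shown.

Jain, Thakkar and Thakurta [1] gave the first error bound for this problem under user-level privacy. Their main optimization result (Theorem 3.2 there) applies to every observation pattern, and needs neither incoherence nor a bound on the condition number. Later algorithms [2, 3] have better rates, but they assume incoherent low-rank matrices and random observations. We know of no improvement or lower bound in the original generality. In this work we **settle** the following question up to logarithmic factors: *How well can a user-level private algorithm fit the observed ratings with a matrix of bounded nuclear norm?*

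***Notion of privacy:*** As in [1], we use joint differential privacy (joint DP) [4]. Each user receives her own row of the output, and that row may depend arbitrarily on her own data. This is the main obstacle to a lower bound. Without the norm constraint, every user could reach zero error by copying her ratings.

***Granularity of privacy:*** A user's record consists of the items she rated together with the ratings she gave, and both are protected. The algorithm of [1] also provides this guarantee.

### 1.1 Problem definition: Nuclear-norm constrained completion

User $i$ holds a record $x_i=(S_i,y_i)$. Here $S_i\subseteq[n]$ has at most $s$ elements, and $y_i\in\mathbb R^n$ is supported on $S_i$ with $\|y_i\|_2\le L$. Let $\Omega=\{(i,j):j\in S_i\}$, let $\mathsf P_\Omega$ zero out the entries outside $\Omega$, and let $X$ be the matrix with rows $y_i$. The goal is to output $Y$ with $\|Y\|_{\sf nuc}\le k$ and small

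$$\mathcal L(Y)=\|\mathsf P_\Omega(Y)-X\|_F^2 .$$

The empirical risk of [1] is $\widehat F(Y)=\mathcal L(Y)/(2|\Omega|)$. An input is *$k$-realizable* if $X=\mathsf P_\Omega(Y^*)$ for some $Y^*$ with $\|Y^*\|_{\sf nuc}\le k$. Theorem 3.2 of [1] concerns $k$-realizable inputs with $s=n$.

Throughout, $m\ge n\ge2$ and $0<\epsilon\le1$. The notation $\tilde O$ hides factors polylogarithmic in $m$ and $1/\delta$. We write

$$\tau_s=\frac{\sqrt s}{\epsilon},\qquad \mathcal E_s(k)=\min\left\{mL^2,\ k^2,\ kL\sqrt{\tau_s},\ nL^2\tau_s\right\}.$$

The output $Y=0$ attains the first two terms. If $k\ge L\sqrt{mn}$, then $Y=X$ is feasible and the problem is trivial.

#### 1.1.1 Our contributions

**Informal Theorem 1.1** (Corresponds to Theorems 3.2, 4.3 and 4.5). *For $s\gtrsim\log n$, $k\le L\sqrt{mn}/8$ and $\delta\le\epsilon/\sqrt s$, the optimal worst-case error of a joint DP algorithm on $k$-realizable inputs is $\tilde\Theta(\mathcal E_s(k))$. For $s=n$, it is attained in polynomial time.*

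Thus, once nontrivial accuracy is possible, the error grows linearly in $k$. Its slope is governed by the number of ratings per user, not the number of items. At $k\approx nL\sqrt{\tau_s}$ the error stops growing. The proofs rest on three ideas.

***Fingerprinting the observation pattern:*** In our hard instances, users of the same type agree on every rating. They differ only in which items they reveal. A feasible matrix that fits the data must predict the ratings of frequently revealed items, while nothing can be known about an item that is never revealed. The transition between the two cases exposes individual users.

***Self-consistent synthetic users:*** We build a private synthetic population, and solve the completion problem exactly on it. We then compare the residuals that this solution leaves on the real and synthetic users, and correct the population if they differ. The privacy cost is controlled by an entropy potential, so it does not depend on the convergence rate of an optimization method.

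***A reweighted dual certificate:*** Down-weighting each real residual according to that user's loss gives a dual certificate for nuclear-norm minimization. It shows that our output has nuclear norm no larger than that of *any* exact completion. In particular, the algorithm does not need to know $k$.

### 1.2 Comparison to prior work

Table 1 lists the bounds. Its last column uses the parameters of the running example in [1]: $k=\sqrt{mn}$, $s=L^2=\sqrt n$, and constant $\epsilon$.

| Result | Bound on $\mathcal L$ | Bound on $\mathcal L/(ms)$ in the example |
|---|---|---|
| Private Frank-Wolfe [1] | $k^{6/5}L^{4/5}\tau_n^{2/5}$ | $n^{1/2}m^{-2/5}$ |
| Mirror descent (this work) | $\mathcal E_n(k)$ | $\min\{n^{1/2}m^{-1/2},\ n^{3/2}/m\}$ |
| Synthetic users (this work, inefficient) | $\mathcal E_s(k)$ | $\min\{n^{3/8}m^{-1/2},\ n^{5/4}/m\}$ |
| Lower bound (this work) | $\mathcal E_s(k)$ | $\min\{n^{3/8}m^{-1/2},\ n^{5/4}/m\}$ |

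*Table 1: Error on realizable inputs with an arbitrary observation pattern, up to logarithmic factors.*

The bound of [1] equals $(k^2)^{1/5}(kL\sqrt{\tau_n})^{4/5}$. For $s=n$ it is therefore tight at $k^2\approx L^2\tau_n$, where it first beats $Y=0$, and polynomially loose beyond that point.

Joint DP has also been studied for convex programs with additive coupling constraints [5], and tracing attacks have been used against multitask learners [6]. The factor $s^{1/4}/\sqrt\epsilon$ appears in mean estimation and optimization with sparse gradients [7], where the unnormalized dimension-free bounds grow as $\sqrt m$.

*Interlude: Sources of the techniques.* Our tracing argument follows fingerprinting codes and score attacks [8, 9]. The parametrization of the nuclear norm by a positive semidefinite matrix is from [10]. Algorithm 1 descends from private multiplicative weights [11, 12]; see [13] for a relative-error version and [14] for relative-error release of graph cuts. Its privacy accounting draws on [15, 16], and its analysis uses a Gaussian change of measure familiar from PAC-Bayesian covariance bounds [17]. Private mirror descent was studied in [18].

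## 2 Background: Notions of privacy

Two inputs are *$i$-neighbors* if they differ only in the record of user $i$.

**Definition 2.1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-*DP* if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$ for all $i$, all $i$-neighbors $D,D'$ and all events $O$. It is $(\epsilon,\delta)$-*joint DP* if it outputs one row per user, and the inequality holds for all events that do not involve row $i$.

Suppose every user computes her row from her own record and one common DP message. By post-processing, the resulting algorithm is joint DP [19]. Our algorithms have this form, while our lower bound applies to all joint DP algorithms.

By rescaling, **we take $L=1$ in all constructions and proofs.** For a measure $Q$ on a finite set, we write $Q(f)=\sum_xQ(x)f(x)$.

## 3 A lower bound via the observation pattern

***Construction:*** Fix integers $q,b,t$. There are $q$ types with $bt$ users each, so $m_0=qbt$ users in all. There are $bs\le n$ items, split into $s$ blocks of size $b$.

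1. For each type $a$ and item $j$, draw $u_{aj}$ independently and uniformly from $[-1,1]$. Every user of type $a$ has rating $\operatorname{sign}(u_{aj})$ for item $j$.
2. Independently in each block, each user picks one item $j$ uniformly at random. She reveals her rating with probability $u_{aj}^2$, where $a$ is her type.

We call this the *core instance*. Its hidden matrix has rank at most $q$, and nuclear norm at most $\kappa_0=qb\sqrt{ts}$.

**Proposition 3.1.** *There is an absolute integer constant $C_1$ such that the following holds. Suppose*

$$b\ge C_1,\qquad C_1\le t\le\tau_s/C_1,\qquad q\le s/C_1,\qquad s\ge\ln n,\qquad\delta\le\epsilon/\sqrt s .$$

*Then, on the core instance, every $(\epsilon,\delta)$-joint DP algorithm has probability less than $2/3$ of achieving both $\|Y\|_{\sf nuc}\le2\kappa_0$ and $\mathcal L(Y)\le10^{-4}m_0s$.*

To cover all $k$, we rescale the core and add a block of users that absorbs the remaining norm budget.

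**Theorem 3.2** (Lower bound). *There are absolute constants $c,C>0$ such that the following holds whenever $C\ln n\le s\le n$, $0<k\le L\sqrt{mn}/8$ and $\delta\le\epsilon/\sqrt s$. For every $(\epsilon,\delta)$-joint DP algorithm, there is a $k$-realizable input on which*

$$\Pr\big[\|Y\|_{\sf nuc}\le k\ \text{ and }\ \mathcal L(Y)\le c\,\mathcal E_s(k)\big]<2/3 .$$

Both statements are proved in Appendix A.

*Remark 1.* Take $q=1$ and $b=s=\sqrt n$ in Proposition 3.1. Then $\Theta(n^{3/4}/\epsilon)$ users with *identical* $\pm1$ rows still force constant empirical risk. The pattern here is not uniform, and we claim no lower bound for uniformly random $\Omega$.

## 4 Private matrix completion via synthetic users

***Algorithmic ideas:*** We keep the division into global and local computation from [1]. The global part publishes one matrix $A\succeq0$ of size $n\times n$.

*Local computation.* Let $M=I+A$. For a record $x=(S,y)$, let $r(x)$ equal $(M_{SS})^{-1}y_S$ on $S$ and zero elsewhere. The user outputs $Ar(x)$. On $S$ this equals $y-r(x)$, so $r(x)$ is her residual. Define

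$$\ell(x)=\langle r,y\rangle=r^\top Mr,\qquad h(x)=r^\top Ar=\ell-\|r\|_2^2 .$$

The function $\ell$ is convex in $A$, with gradient $-rr^\top$. Since $M\succeq I$, Cauchy–Schwarz gives

$$\|r\|_2^2\le\ell\le\|r\|_2\le\|y\|_2\le1. \tag{1}$$

Let $R$ be the matrix with rows $r(x_i)$. The output is $Y=RA=(RA^{1/2})A^{1/2}$, so for every $\Lambda>0$,

$$2\Lambda\|Y\|_{\sf nuc}\le\sum_ih(x_i)+\Lambda^2\operatorname{tr}A. \tag{2}$$

*Global computation.* Round every rating toward zero to a multiple of $1/(ms)$. Each row moves by at most $1/m$. The rounded records lie in a finite set $\mathcal X$ with $\ln|\mathcal X|=O(s\ln m)$. Let $P$ be their counting measure. The local computation also uses the rounded records.

A *feature rule* is a public map from positive measures $Q$ on $\mathcal X$ to lists of $J$ functions $\phi_1^Q,\dots,\phi_J^Q$. Each function maps $\mathcal X$ into the unit ball of $\mathbb R^n$. Our rules compute a matrix $A$ from $Q$, and take features of the residuals under that $A$.

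*Testing with random caps.* Pad each feature to a unit vector $\bar\phi=(\phi,\sqrt{1-\|\phi\|_2^2})$. We look for a random spherical cap on which the masses of $P$ and $Q$ differ, and reweight $Q$ on it. A record pays for an update only if it lies in the cap.

> **Algorithm 1: Synthetic users**
>
> **Input:** the measure $P$, a feature rule, and $(\epsilon,\delta)$.
>
> 1. Set $B=\ln(2m|\mathcal X|)$, $H=\lfloor\log_2m\rfloor+1$, $T=\lceil4mB\rceil$, $N=40T$ and $\rho=4\sqrt{\ln N}$. Set $\alpha=1+\ln(e/\delta)/\epsilon$ and $\sigma=4\alpha\sqrt{H(2B+1)}$.
> 2. Put every $x\in\mathcal X$ in stage 1, with cost $0$ and weight $Q(x)=1/|\mathcal X|$.
> 3. Repeat at most $T$ times:
>    - Define a distribution $\pi$ on tests $f:\mathcal X\to\mathbb R$. Draw $p\in[H]$, $j\in[J]$ and $\theta\in\{-\frac12,-\frac12+\frac1N,\dots,\frac12\}$ uniformly, and $g\sim\mathcal N(0,I_{n+1})$. Let $f(x)=\theta$ if $x$ is in stage $p$ and $\langle\bar\phi^Q_j(x),g\rangle>\rho$. Otherwise let $f(x)=0$.
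>    - Let $\operatorname{sc}(f)=P(f-f^2)-Q(f+f^2)$ and $Z=\mathbb E_\pi\, e^{\operatorname{sc}(f)/\sigma}$.
>    - With probability $N/(N+Z)$, leave the loop. Otherwise, draw $f$ with probability proportional to $\pi(f)e^{\operatorname{sc}(f)/\sigma}$.
>    - For every $x$, multiply $Q(x)$ by $e^{f(x)}$ and add $f(x)^2$ to its cost. If the cost is now at least $2B$, move $x$ to the next stage, and reset its cost to $0$ and its weight to $1/|\mathcal X|$.
> 4. Return $Q$.

### 4.1 Privacy and utility analysis

**Theorem 4.1.** *Algorithm 1 is $(\epsilon,\delta)$-DP for every feature rule.*

**Lemma 4.2** (Self-consistency). *Let $\lambda=C_2\sqrt{H\sigma}\,\ln(JN)\ge1$, for a suitable absolute constant $C_2$. With probability at least $9/10$, the output $Q$ satisfies, for all $j\in[J]$ and all unit vectors $v$,*

$$\left|\sqrt{P(\langle\phi_j^Q,v\rangle^2)}-\sqrt{Q(\langle\phi_j^Q,v\rangle^2)}\right|\le\lambda .$$

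The guarantee holds for the features generated by the *output* $Q$ itself. For our domain and $J=O(\log m)$, we have $\lambda^2=\tilde O(\tau_s)$. Two choices of feature rule give the next two theorems.

**Theorem 4.3** (Optimal empirical risk). *There is an $(\epsilon,\delta)$-joint DP algorithm with the following guarantee on every input. Let $k^*$ be the smallest nuclear norm of an exact completion. With probability at least $9/10$,*

$$\|Y\|_{\sf nuc}\le k^*\qquad\text{and}\qquad\mathcal L(Y)=\tilde O(\mathcal E_s(k^*)).$$

Since $\mathcal E_s$ is nondecreasing in $k$, this matches Theorem 3.2. For inputs that need not be realizable, let ${\sf OPT}=\min_{\|Y'\|_{\sf nuc}\le k}\mathcal L(Y')$.

**Theorem 4.4** (Excess empirical risk). *For every $k$, there is an $(\epsilon,\delta)$-joint DP algorithm that, on every input and with probability at least $9/10$, achieves $\|Y\|_{\sf nuc}\le k$ and $\mathcal L(Y)\le{\sf OPT}+\tilde O(kL\sqrt{\tau_s})$.*

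See Appendix B for the proofs.

### 4.2 Efficient completion via mirror descent

Algorithm 1 stores $m^{O(s)}$ weights. If we give up the gain from sparsity, we can optimize over $A$ directly. Matrix multiplicative weights gives the term that is linear in $k$. For large $k$, we use the fact that $\|M^{1/2}r\|_2\le1$ however large $M$ is, and add the noise in those coordinates.

**Theorem 4.5.** *There is an $(\epsilon,\delta)$-joint DP algorithm that, on every input and with probability at least $9/10$, achieves $\|Y\|_{\sf nuc}\le k$ and*

$$\mathcal L(Y)\le{\sf OPT}+\tilde O\left(\min\{kL\sqrt{\tau_n},\ nL^2\tau_n\}\right).$$

*It uses $\operatorname{poly}(m)$ arithmetic operations, noise samples and eigendecompositions.*

See Appendix C for the proof.

*Remark 2.* Choose between this algorithm and $Y=0$ according to the public parameters. On realizable inputs the error is then $\tilde O(\mathcal E_n(k))$. By Theorem 3.2, this is optimal under the hypotheses used in [1].

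## 5 Future directions

We do not know whether the rate $\mathcal E_s(k)$ can be attained in polynomial time when $s\ll n$. For non-realizable inputs, our bounds leave a gap when $s\ll n$ and $k\gg nL\sqrt{\tau_s}$. It would also be interesting to find the realizable rate when the pattern is public and only the ratings are protected.

## Appendix A: Proofs of the lower bound

Let $\theta_{aj}=u_{aj}|u_{aj}|$, and let $a(i)$ be the type of user $i$. For a matrix $Y$, let $f_i$ be its $i$-th row with entries clipped to $[-1,1]$. Define

$$\mathcal C(Y)=\frac1{m_0bs}\sum_i\langle f_i,\theta_{a(i)}\rangle,\qquad\bar\theta=\frac1{qbs}\sum_{a,j}|\theta_{aj}| .$$

We always have $|\mathcal C(Y)|\le\bar\theta$. We show that privacy makes $\mathcal C$ small, while a good feasible fit makes it large.

### A.1 Privacy limits correlation

**Lemma A.1.** *If $\delta\le\epsilon/\sqrt s$, the output of an $(\epsilon,\delta)$-joint DP algorithm on the core instance satisfies $\mathbb E\,\mathcal C(Y)\le1/b+4t/\tau_s$.*

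*Proof.* Condition on the items that the users pick. Fix a user $i$ of type $a$. If user $l$ of type $a$ picked item $j$, let $Z_{lj}$ indicate that she reveals it. Writing $u=u_{aj}$, set

$$\zeta_{lj}=\frac{1-|u|^3}{3}\cdot\frac{2(Z_{lj}-u^2)}{u(1-u^2)} .$$

The second factor is the derivative in $u$ of the log-likelihood of $Z_{lj}$. Given all the $u$'s, the $\zeta_{lj}$ are independent and centered, with variance $4(1-|u|^3)^2/(9(1-u^2))\le1$.

Let $G(u)=\mathbb E[f_{ij}\mid u_{aj}=u]$. This is a polynomial on each side of $0$. It is continuous at $0$, because there the rating is never revealed. Integration by parts gives

$$\int_{-1}^1u|u|\,G(u)\,du=\int_{-1}^1\frac{1-|u|^3}{3}\,G'(u)\,du .$$

Differentiating the likelihood and summing over $j$, we obtain

$$\mathbb E\langle f_i,\theta_a\rangle=\sum_{l\text{ of type }a}\mathbb E\,V_l,\qquad V_l=\sum_{j\text{ picked by }l}f_{ij}\zeta_{lj}.$$

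Let $K_l=\sum_j|\zeta_{lj}|$. Then $|V_l|\le K_l$ and $\mathbb EK_l\le s$. In particular, $\mathbb EV_i\le s$.

For $l\ne i$, define $V_l'$ in the same way, but take $f_i$ from a run in which user $l$'s record is empty. Given the $u$'s, that run is independent of the $\zeta_{lj}$. Hence $\mathbb EV_l'=0$ and $\mathbb E|V_l'|\le\sqrt s$.

Now condition on all the $u$'s and on all the users' decisions to reveal. Joint DP applies to row $i$ under a change of record $l$. Integrating the tails of the positive and negative parts over $[0,K_l]$ gives, conditionally,

$$\mathbb E(V_l)_+\le e^\epsilon\,\mathbb E(V_l')_++\delta K_l,\qquad\mathbb E(V_l)_-\ge e^{-\epsilon}\,\mathbb E(V_l')_--\delta K_l .$$

Subtracting and removing the conditioning,

$$\mathbb EV_l\le(e^\epsilon-1)\sqrt s+2\delta s\le4\epsilon\sqrt s .$$

Thus $\mathbb E\langle f_i,\theta_a\rangle\le s+4bt\epsilon\sqrt s$. Divide by $bs$ and average over $i$. ∎

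### A.2 Proof of Proposition 3.1

Let $\varphi_{ij}(Y)=1-f_{ij}Y^*_{ij}$. This is 1-Lipschitz in $Y_{ij}$, and $0\le\varphi_{ij}\le|Y_{ij}-Y^*_{ij}|$. Let

$$\widehat\varphi(Y)=\frac1{m_0s}\sum_{(i,j)\in\Omega}\varphi_{ij}(Y).$$

By Cauchy–Schwarz, $\widehat\varphi(Y)\le\sqrt{\mathcal L(Y)/(m_0s)}$.

Condition on the $u$'s. Entry $(i,j)$ is observed with probability $|\theta_{a(i)j}|/b$. Hence, for fixed $Y$, the mean of $\widehat\varphi(Y)$ is $\bar\theta-\mathcal C(Y)$. Define

$$\Delta=\sup_{\|Y\|_{\sf nuc}\le2\kappa_0}\big(\bar\theta-\mathcal C(Y)-\widehat\varphi(Y)\big).$$

Taking $Y=Y^*$ shows that $\Delta\ge0$. Symmetrize over the $m_0s$ independent user–block pairs, and apply the contraction principle. This gives

$$\mathbb E\Delta\le\frac{4\kappa_0}{m_0s}\,\mathbb E\|\Xi\|_2,$$

where $\Xi$ has independent random signs on $\Omega$ and zeros elsewhere.

We use the following consequence of [20, Theorem 3.1]. Consider a fixed pattern with at most $n$ columns, at most $d_1$ entries per row and at most $d_2$ entries per column. Then $\mathbb E\|\Xi\|_2=O(\sqrt{d_1}+\sqrt{d_2}+\sqrt{\ln n})$.

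Here $d_1\le s$. Each column degree is dominated by a binomial with mean $qt$, so its exponential moment is at most $e^{2qt}$. Therefore $\mathbb Ed_2\le2qt+\ln n$. Since $s\ge\ln n$ and $\kappa_0=m_0\sqrt{s/t}$,

$$\mathbb E\Delta=O\big(t^{-1/2}+\sqrt{q/s}\big)\le0.01$$

for large $C_1$. Similarly, $\mathbb E|\bar\theta-1/3|\le(qbs)^{-1/2}\le0.01$.

Suppose the event in the proposition has probability at least $2/3$, and let $\chi$ be its indicator. On this event $\mathcal C\ge\bar\theta-\Delta-0.01$, and off it $\mathcal C\ge-\bar\theta$. Therefore

$$\mathbb E\,\mathcal C\ge\mathbb E[(2\chi-1)\bar\theta]-0.02\ge\tfrac19-0.03 .$$

Lemma A.1 gives $\mathbb E\,\mathcal C\le5/C_1$, which is a contradiction for large $C_1$. ∎

### A.3 Proof of Theorem 3.2

Replace $s$ by $\min\{s,\lfloor n/(2C_1)\rfloor\}$. This changes $\mathcal E_s(k)$ by at most a constant factor. For large $C$, we still have $s\ge\max\{\ln n,4C_1^4\}$.

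Write $\mathcal E=\mathcal E_s(k)$ and $w_0=\min\{n,k^2/\mathcal E\}\ge1$. The definition of $\mathcal E$ and the bound on $k$ give

$$\mathcal E/w_0\le\tau_s,\qquad\mathcal Ew_0\le k^2,\qquad k^2/m\le w_0. \tag{3}$$

*The core.* Choose integers $b\in[C_1,n/(2s)]$ and $q\in[1,s/C_1]$ such that $w=qb$ is within an absolute constant factor of $w_0$. To do so, first increase $b$, and then increase $q$. Note that $w\le n/(2C_1)$. For a small absolute constant $c_1$, set

$$t=\max\{C_1,\lceil c_1\mathcal E/w\rceil\},\qquad\gamma^2=\frac{c_1\mathcal E}{wt}\le1 .$$

By (3) and $\tau_s\ge2C_1^2$, we have $t\le\tau_s/C_1$. Also,

$$m_0=wt\le\max\{n/2,\ 2c_1\mathcal E\}\le m/2 .$$

Multiply the core instance by $\gamma/\sqrt s$. Its observed rows then have norm at most 1. By (3), its nuclear norm is at most $k_0=\sqrt{c_1\mathcal Ew}\le k$.

*The padding.* Take $d=\lceil4k^2/m\rceil$ further items, so that $d\le\min\{n/4,5w_0\}$. Assign $d'=\lfloor m/(2d)\rfloor\ge m/(4d)$ further users to each of them. Each of these users reveals only her assigned item.

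Let $U$ have entries $1/\sqrt{d'}$ at these positions, and zeros elsewhere. It has $d$ orthonormal columns. Let the hidden padding block be $(k-k_0)U/d$, which has nuclear norm $k-k_0$. Its entries are at most 1, because $d\sqrt{d'}\ge k$.

All other hidden entries are zero, and all remaining users have empty records. Every input produced in this way is $k$-realizable.

*The reduction.* Suppose $\|Y\|_{\sf nuc}\le k$ and $\mathcal L(Y)\le c\mathcal E$. Since $U$ is supported on observed entries,

$$\|Y_{\rm pad}\|_{\sf nuc}\ge\langle U,Y_{\rm pad}\rangle\ge k-k_0-\sqrt{dc\mathcal E}.$$

The two blocks use disjoint rows and columns, so $\|Y_{\rm core}\|_{\sf nuc}+\|Y_{\rm pad}\|_{\sf nuc}\le k$. For $c$ sufficiently small compared with $c_1$, it follows that $\|Y_{\rm core}\|_{\sf nuc}\le2k_0$.

After undoing the scaling, the core output has nuclear norm at most $2\kappa_0$. Its squared error is at most $(c/c_1)m_0s\le10^{-4}m_0s$. Adding fixed users, rescaling and restricting the output all preserve joint DP. By Proposition 3.1, the success probability over our random input is less than $2/3$. Hence the same holds for some fixed input. ∎

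## Appendix B: Proofs of privacy and utility for Algorithm 1

### B.1 Proof of privacy (Theorem 4.1)

Let $P'$ be obtained from $P$ by replacing a record $x$ with $x'$. The weights, the stages and the distribution $\pi$ are all determined by the preceding outcomes.

For a test $f$, let $u(f)$ be its score under $P'$ minus its score under $P$, divided by $\sigma$. Let $u=0$ for the outcome of leaving the loop. Then

$$|u(f)|\le2(|f(x)|+|f(x')|)/\sigma\le2/\sigma .$$

A record accumulates cost at most $2B+1$ in each of the $H$ tested stages. Hence, along every possible transcript,

$$\sum_tu_t^2\le16H(2B+1)/\sigma^2=\alpha^{-2}.$$

The likelihood ratio of a transcript is $\mathcal R=\prod_te^{u_t}/\mathbb E_te^u$. Here $\mathbb E_t$ is the conditional expectation in round $t$ under $P$. We have $|\alpha u|\le1/2$, and $e^{z-z^2}\le1+z$ for $z\ge-1/2$. By this and Jensen's inequality,

$$\mathbb E_te^{\alpha u-\alpha^2u^2}\le1+\alpha\,\mathbb E_tu\le(\mathbb E_te^u)^\alpha .$$

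So the partial products of $\mathcal R^\alpha\exp(-\alpha^2\sum_tu_t^2)$ form a supermartingale under $P$. It follows that $\mathbb E_P\mathcal R^\alpha\le e$, and therefore

$$\Pr_{P'}[\mathcal R>e^\epsilon]\le e^{-(\alpha-1)\epsilon}\,\mathbb E_P\mathcal R^\alpha\le\delta .$$

This holds for every ordered pair of neighbors, which proves $(\epsilon,\delta)$-DP. ∎

### B.2 Proof of self-consistency (Lemma 4.2)

In any round, the probability of selecting a test with score below 1 is at most $e^{1/\sigma}/N\le2/N$. The probability of leaving the loop while $Z>N^2$ is at most $1/N$. With probability at least $1-3T/N>9/10$, neither ever happens. We assume this from now on.

*Step 1: No real user exhausts her stages.* Fix any time in the run. Let $m_p$ be the number of users whose record has reached stage $p$. Let $T_p$ be the number of updates made to stage $p$. With sums over $t$ ranging over those updates, define

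$$Q_p(x)=|\mathcal X|^{-1}\exp\Big(\sum_tf_t(x)\Big),\qquad W_p=Q_p(\mathcal X).$$

While $x$ is in stage $p$, its weight equals $Q_p(x)$. Let $Q^{(t)}$ denote the weights just before update $t$. Telescoping gives

$$\sum_t\big[P(f_t)-Q^{(t)}(e^{f_t}-1)\big]=\sum_xP(x)\ln(|\mathcal X|Q_p(x))-W_p+1 .$$

The logarithm vanishes for records that have not reached stage $p$. For the others, it is at most $\ln(|\mathcal X|W_p)\le B+W_p/(2m)$.

Since $e^f-1\le f+f^2$, each term on the left is at least $\operatorname{sc}(f_t)+P(f_t^2)\ge1+P(f_t^2)$. Every user who left stage $p$ contributes at least $2B$ to $\sum_tP(f_t^2)$. Therefore

$$T_p+2Bm_{p+1}+W_p/2\le Bm_p+1 .$$

If $T_p\ge1$, this gives $m_{p+1}\le m_p/2$. If $T_p=0$, then $m_{p+1}=0$. Hence $m_{H+1}=0$ and $\sum_pm_p\le2m$.

The total number of updates is thus at most $2mB+H<T$. So the algorithm leaves the loop by the random choice, with $Z\le N^2$. Moreover, $Q(\mathcal X)\le1+\sum_{p\le H}W_p\le2T$, and hence $P(\mathcal X)+Q(\mathcal X)\le N$.

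*Step 2: Shifted random caps have similar masses.* Fix $j$, write $\phi=\phi_j^Q$, and let $C_g=\{x:\langle\bar\phi(x),g\rangle>\rho\}$. Let $a$ and $b$ be the masses under $P$ and $Q$ of the part of $C_g$ in stage $p\le H$.

The corresponding tests have score $\theta(a-b)-\theta^2(a+b)$. Let $\Psi_p(g)$ be the maximum over the grid of $\theta$. Rounding the maximizer $(a-b)/(2(a+b))$ to the grid shows that

$$(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{a+b}\le4\Psi_p(g)+1,$$

where $0/0=0$. Also, $\mathbb E_ge^{\Psi_p(g)/\sigma}\le HJ(N+1)Z\le JN^5$.

Fix a unit vector $v$, padded with a zero, and fix $c>0$. The divergence of $\mathcal N(v/c,I)$ from $\mathcal N(0,I)$ is $1/(2c^2)$. The Donsker–Varadhan inequality therefore gives

$$\mathbb E_{g\sim\mathcal N(v/c,I)}\Psi_p(g)\le\sigma\left(\frac1{2c^2}+\ln(JN^5)\right).$$

Combine the stages using the triangle inequality in $\mathbb R^{H+1}$. Stage $H+1$ has $P$-mass zero and $Q$-mass at most 1. We obtain

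$$\mathbb E_{g\sim\mathcal N(v/c,I)}\left(\sqrt{P(C_g)}-\sqrt{Q(C_g)}\right)^2\le4H\sigma\left(\frac1{2c^2}+\ln(JN^5)\right)+H+1. \tag{4}$$

*Step 3: Averaging caps recovers the quadratic form.* Define

$$\omega(x)=\int_{1/N}^12c\Pr_{g\sim\mathcal N(v/c,I)}[x\in C_g]\,dc .$$

Integrate (4) against $2c\,dc$, and apply the triangle inequality in $L^2$. This yields

$$\left|\sqrt{P(\omega)}-\sqrt{Q(\omega)}\right|=O\left(\sqrt{H\sigma\ln(JN)}\right). \tag{5}$$

Let $z=\langle\phi(x),v\rangle\in[-1,1]$. Then $\langle\bar\phi(x),g\rangle$ is distributed as $z/c+\xi$, where $\xi\sim\mathcal N(0,1)$. When $|\xi|\le\rho/2$, the event $x\in C_g$ is the event $c<z_+/(\rho-\xi)$, and this threshold is at most 1. Since $\Pr[|\xi|>\rho/2]\le2/N^2$, we get

$$|\omega(x)-\kappa z_+^2|\le3/N^2,\qquad\kappa=\mathbb E\left[(\rho-\xi)^{-2}\,\mathbf 1_{|\xi|\le\rho/2}\right]=\Omega(1/\ln N).$$

The constant $\kappa$ does not depend on $x$. Both measures have mass at most $N$, so replacing $\omega$ by $\kappa z_+^2$ changes (5) by $O(1)$. Dividing by $\sqrt\kappa$,

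$$\left|\sqrt{P(z_+^2)}-\sqrt{Q(z_+^2)}\right|=O\left(\sqrt{H\sigma}\,\ln(JN)\right).$$

Applying this to $-v$ gives the same bound for $z_-$. The triangle inequality in $\mathbb R^2$ completes the proof. ∎

### B.3 Proof of Theorem 4.3

Let $j_0=\lceil\log_2m\rceil$ and $J=2j_0+3$. Take $\lambda$ from Lemma 4.2, and set $\beta=9(j_0+1)\lambda^2=\tilde O(\tau_s)$.

*The feature rule.* Given $Q$ and $\Lambda>0$, let $A$ minimize

$$Q(\ell)+\Lambda^2\operatorname{tr}A-\beta\ln\det(I+A)\qquad\text{over }A\succeq0 .$$

The objective is strictly convex and coercive, so the minimizer is unique and continuous in $\Lambda$. Put $d=\operatorname{tr}(AM^{-1})\le\min\{n,\operatorname{tr}A\}$. The optimality conditions are

$$Q(rr^\top)+\beta M^{-1}\preceq\Lambda^2I,\qquad Q(h)+\beta d=\Lambda^2\operatorname{tr}A. \tag{6}$$

If $Q(\|y\|_2^2)\le4\beta$, the rule simply takes $A=0$. Otherwise, it chooses $\Lambda$ so that

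$$Q(\|r\|_2^2)=4\beta(d+1). \tag{7}$$

Such a $\Lambda$ exists by continuity. For large $\Lambda$ we have $A=0$, and the left side is larger. As $\Lambda\to0$, (6) gives $\|r\|_2\le\Lambda^2/\beta\to0$, and the right side is larger.

Partition $\mathcal X$ into the sets $\mathcal X_j=\{2^{-j-1}<\ell\le2^{-j}\}$ for $0\le j<j_0$, and $\mathcal X_{j_0}=\{\ell\le2^{-j_0}\}$. The features are

$$\|r\|_2,\qquad2^{j/2}M^{1/2}r\,\mathbf 1_{\mathcal X_j},\qquad2^{j/2}\sqrt h\,\mathbf 1_{\mathcal X_j}\qquad(0\le j\le j_0).$$

Scalars are viewed as vectors along the first coordinate. All features have norm at most 1, by (1).

Run Algorithm 1 with this rule, and publish the matrix $A$ associated with its output. Joint DP follows from Theorem 4.1. Assume the conclusion of Lemma 4.2, and write $\mathcal L_P=P(\|r\|_2^2)$.

If $Q(\|y\|_2^2)\le4\beta$, then $Y=0$ is feasible, and the first feature gives $\mathcal L_P\le9\beta$. In Steps 1–3 we treat the other case. There, (7) and the first feature give

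$$\beta(d+1)\le\mathcal L_P\le9\beta(d+1). \tag{8}$$

*Step 1: A dual certificate.* Let $w(x)=1-\ell(x)/4$. Fix a unit vector $v$, and let $z=\langle M^{1/2}r,v\rangle$.

For $j<j_0$, put $\eta=2^{-j-3}$, so that $\eta\le\ell/4$ on $\mathcal X_j$. Apply Lemma 4.2, together with the inequality $(1-\eta)(a+b)^2\le a^2+b^2/\eta$ for $b=2^{-j/2}\lambda$. This gives

$$P(wz^2\mathbf 1_{\mathcal X_j})\le Q(z^2\mathbf 1_{\mathcal X_j})+8\lambda^2 .$$

The last set contributes at most $m2^{-j_0}\le1$ to $P(wz^2)$. Sum over $j$ and conjugate by $M^{-1/2}$. With (6), we get

$$P(w\,rr^\top)\preceq Q(rr^\top)+\beta M^{-1}\preceq\Lambda^2I .$$

Since $w^2\le w$, the matrix $R_w$ with rows $w(x_i)r(x_i)$ has spectral norm at most $\Lambda$. It is supported on $\Omega$.

Let $Y^*$ be a completion of the unrounded data with nuclear norm $k^*$. Rounding moved each row by at most $1/m$, so

$$P(w\ell)\le\langle R_w,Y^*\rangle+1\le\Lambda k^*+1 .$$

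By (1), $\ell^2\le\|r\|_2^2$, and hence $P(w\ell)\ge P(h)+\frac34\mathcal L_P$. Since $\mathcal L_P\ge\beta\ge9$, we conclude that

$$P(h)+\tfrac58\mathcal L_P\le\Lambda k^*. \tag{9}$$

*Step 2: Feasibility.* Apply Lemma 4.2 to the third family of features, together with $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$. For $j<j_0$, we have $\eta h\le\ell^2/4\le\|r\|_2^2/4$ on $\mathcal X_j$. Hence

$$Q(h\mathbf 1_{\mathcal X_j})\le P\big((h+\tfrac14\|r\|_2^2)\mathbf 1_{\mathcal X_j}\big)+9\lambda^2 .$$

For the last set, $Q(h\mathbf 1_{\mathcal X_{j_0}})\le(1+\lambda)^2\le4\lambda^2$. Summing gives $Q(h)\le P(h)+\frac14\mathcal L_P+\beta$. By (6) and (8),

$$\Lambda^2\operatorname{tr}A\le P(h)+\tfrac54\mathcal L_P. \tag{10}$$

Combining (2), (10) and (9),

$$2\Lambda\|Y\|_{\sf nuc}\le2P(h)+\tfrac54\mathcal L_P\le2\Lambda k^* .$$

*Step 3: The error.* By (9) and (10), we have $\mathcal L_P\le2\Lambda k^*$ and $d\le\operatorname{tr}A\le2k^*/\Lambda$. Thus $d\,\mathcal L_P\le4(k^*)^2$.

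Multiplying (8) by $\mathcal L_P$ gives $\mathcal L_P^2\le36\beta(k^*)^2+9\beta\mathcal L_P$. Together with $d\le n$, this yields

$$\mathcal L_P\le9\beta+\min\{6k^*\sqrt\beta,\ 9n\beta\}.$$

This bound also holds in the case $Y=0$ treated above.

Finally, undoing the rounding gives $\mathcal L(Y)\le2\mathcal L_P+2$. Rounding toward zero and (1) also give

$$\mathcal L(Y)\le4\|X\|_F^2\le4\min\{m,(k^*)^2\}.$$

Since $\min\{\beta,(k^*)^2\}\le k^*\sqrt\beta$, these bounds together prove the theorem. ∎

### B.4 Proof of Theorem 4.4

Take $\lambda$ from Lemma 4.2 with $J=1$. Given $Q$, consider pairs $(\Lambda,A)$ in which $\Lambda\ge\lambda$ and $A$ minimizes $Q(\ell)+\Lambda^2\operatorname{tr}A$ over $A\succeq0$.

The sets of minimizers are nonempty, convex and uniformly bounded, and their graph is closed. Hence the set of pairs is connected. For large $\Lambda$, the only minimizer is $A=0$. So we can choose a pair such that $(\Lambda+\lambda)\operatorname{tr}A\le k$, with equality unless $\Lambda=\lambda$. Use this $A$, with the single feature $r$.

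Optimality gives $Q(rr^\top)\preceq\Lambda^2I$, with equality on the range of $A$. By Lemma 4.2, we have $\|R\|_2\le\Lambda+\lambda$, and $\|Rv\|_2\ge\Lambda-\lambda$ for unit $v$ in the range of $A$. Therefore

$$\|Y\|_{\sf nuc}\le(\Lambda+\lambda)\operatorname{tr}A\le k,\qquad\langle R,Y\rangle\ge(\Lambda-\lambda)^2\operatorname{tr}A .$$

The unrounded residual $X-\mathsf P_\Omega(Y)$ differs from $R$ by at most 1 in spectral norm. By convexity, every feasible $Y'$ satisfies

$$\mathcal L(Y)-\mathcal L(Y')\le2\langle R,Y'-Y\rangle+4k\le2\left[k(\Lambda+\lambda)-(\Lambda-\lambda)^2\operatorname{tr}A\right]+4k .$$

If $\Lambda=\lambda$, the bracket equals $2k\lambda$. Otherwise it equals $4k\Lambda\lambda/(\Lambda+\lambda)\le4k\lambda$. In both cases the excess risk is at most $12k\lambda$. ∎

## Appendix C: Proof of Theorem 4.5

Here the records are not rounded. Let $E=\min\{k\sqrt{\tau_n},n\tau_n\}$ and $\Lambda_0=E/k$. Since $\|X\|_2\le\sqrt m$,

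$$\mathcal L(0)\le{\sf OPT}+2k\sqrt m. \tag{11}$$

If $\Lambda_0\ge\sqrt m$, output $0$. If $k\ge\sqrt{mn}$, output $X$. Assume that neither holds. For $\Lambda\in[\Lambda_0,\sqrt m]$, put $D=k/\Lambda$. Then $D\le mn$ and $\min\{D,n\}\,\tau_n\le E$.

### C.1 Solving the penalized problem

Let $F_\Lambda(A)=\sum_i\ell(x_i)+\Lambda^2\operatorname{tr}A$.

**Lemma C.1.** *Some $A\succeq0$ with $\operatorname{tr}A\le D$ has $F_\Lambda(A)\le{\sf OPT}+2\Lambda k$.*

*Proof.* Let $Y'$ attain $\sf OPT$. Write its polar decomposition as $Y'=\Lambda UA$, so that $\Lambda\operatorname{tr}A=\|Y'\|_{\sf nuc}\le k$. For this $A$,

$$\sum_i\ell(x_i)=\big[2\langle R,X-Y'\rangle-\|R\|_F^2\big]+\big[2\langle R,Y'\rangle-\|RA^{1/2}\|_F^2\big].$$

The first bracket is at most $\mathcal L(Y')$, because $R$ is supported on $\Omega$. The second is at most $\Lambda^2\|UA^{1/2}\|_F^2\le\Lambda k$. Adding $\Lambda^2\operatorname{tr}A\le\Lambda k$ completes the proof. ∎

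**Lemma C.2.** *For $\epsilon',\delta',p\in(0,1)$, there is a polynomial-time $(\epsilon',\delta')$-DP algorithm whose output $A\succeq0$ satisfies, with probability at least $1-p$,*

$$F_\Lambda(A)\le{\sf OPT}+2\Lambda k+\tilde O\left(\min\{D,n\}\sqrt n/(p\epsilon')\right).$$

*Proof.* For a large absolute constant $C$, set

$$T=\lceil m(1+D)\rceil^2,\qquad\sigma=C\sqrt{T\ln(2/\delta')}/\epsilon',\qquad\Gamma=C\sigma\sqrt{n+\ln(T/\delta')}.$$

Let $N_t$ be the symmetric part of a matrix with independent $\mathcal N(0,\sigma^2)$ entries, replaced by zero if its spectral norm exceeds $\Gamma$. It has mean zero. With probability at least $1-\delta'/8$, no replacement occurs in $T$ rounds.

Let $G_t=\nabla F_\Lambda(A_t)=\Lambda^2I-\sum_ir(x_i)r(x_i)^\top$ and $M_t=I+A_t$. By (1), both $G_t$ and $M_t^{1/2}G_tM_t^{1/2}$ have Frobenius sensitivity at most 2. By Gaussian composition, releasing either of them with noise $N_t$ for $T$ rounds is $(\epsilon',\delta')$-DP. When $A_t\preceq DI$, both have spectral norm at most $m(1+D)\le\Gamma$.

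*Case $D\le n$.* Run matrix multiplicative weights on $\{A\succeq0:\operatorname{tr}A\le D\}$ with losses $G_t+N_t$. For losses of spectral norm at most $2\Gamma$, its regret is $O(D\Gamma\sqrt{T\ln(n+1)})$ [21].

*Case $D>n$.* Work on $\{I\preceq M\preceq(1+D)I\}$, starting from $M_1=(1+D)I$. Release $W_t=M_t^{1/2}G_tM_t^{1/2}+N_t$. With $\eta=1/(4\Gamma\sqrt T)$, set

$$\widetilde M_t=M_t^{1/2}(I+\eta W_t)^{-1}M_t^{1/2},$$

and obtain $M_{t+1}$ by clipping its eigenvalues to $[1,1+D]$.

This is mirror descent with losses $M_t^{-1/2}W_tM_t^{-1/2}$ and Bregman divergence

$$\mathcal B(M,M')=\operatorname{tr}(MM'^{-1})-\ln\det(MM'^{-1})-n .$$

Its regret against $M$ is at most $\eta^{-1}[\mathcal B(M,M_1)+\sum_t\mathcal B(M_t,\widetilde M_t)]$. We have $\mathcal B(M,M_1)\le n\ln(1+D)$. Since $\|\eta W_t\|_2\le1/2$,

$$\mathcal B(M_t,\widetilde M_t)=\operatorname{tr}(\eta W_t)-\ln\det(I+\eta W_t)\le\|\eta W_t\|_F^2\le4n\eta^2\Gamma^2 .$$

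So the regret is $O(n\Gamma\sqrt T\ln(2+D))$.

In both cases, the losses are unbiased estimates of $G_t$, and the domain contains the matrix of Lemma C.1. Output the average iterate. By convexity, its expected excess over the minimum on the domain is at most the regret divided by $T$. This excess is nonnegative, and $\Gamma/\sqrt T=\tilde O(\sqrt n/\epsilon')$. Markov's inequality completes the proof. ∎

### C.2 Meeting the norm constraint

We use $O(\log m)$ values of $\Lambda$, and split the privacy budget and the failure probability evenly among them. For each value, compute $A$ by Lemma C.2, let $Y=RA$, and publish

$$\nu=\frac{\sum_ih(x_i)+\Lambda^2\operatorname{tr}A+\xi}{2\Lambda}.$$

The sum has sensitivity at most 1. We take $\xi$ to be Laplace noise, shifted so that $0\le\xi\le\tilde O(1/\epsilon)$ with the allotted probability.

Note that $\mathcal L(Y)+2\Lambda\nu=F_\Lambda(A)+\xi$. By (2) and Lemma C.2, there is an $E'=\tilde O(E)$ such that, with probability at least $9/10$, every call satisfies

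$$\|Y\|_{\sf nuc}\le\nu,\qquad\mathcal L(Y)+2\Lambda(\nu-k)\le{\sf OPT}+E'. \tag{12}$$

By (11), the choice $Y=0$, $\nu=0$ satisfies (12) at $\Lambda=\sqrt m$.

If the call at $\Lambda_0$ returns $\nu\le k$, output its matrix. Its excess risk is at most $E'+2E$.

Otherwise, bisect until we have $\Lambda_1<\Lambda_2\le\Lambda_1+\Lambda_0$ with $\nu_1>k\ge\nu_2$. This takes $O(\log m)$ calls, since $\Lambda_0\ge m^{-1/2}$. Choose $\theta\in[0,1]$ with $\theta\nu_1+(1-\theta)\nu_2=k$, and output $Y=\theta Y_1+(1-\theta)Y_2$. Then $\|Y\|_{\sf nuc}\le k$. By convexity and (12),

$$\mathcal L(Y)\le{\sf OPT}+E'+2(1-\theta)(\Lambda_2-\Lambda_1)(k-\nu_2)\le{\sf OPT}+E'+2E .$$

Each row of $Y$ depends only on the published values and that user's own record, so the algorithm is joint DP. ∎
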